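# On the rate of convergence of the Gibbs sampler and Metropolis algorithm for Ising ferromagnets by the treewidth of random clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the randomly updated Gibbs sampler for the zero-field ferromagnetic Ising model on an arbitrary graph with $n$ vertices. Its rate of convergence is bounded on both sides by one geometric quantity of the equilibrium state, the treewidth of the Fortuin–Kasteleyn random subgraph. Let the couplings at each vertex sum to at most 1, and let $T\ge 1/\log n$. Outside a set of temperatures of logarithmic measure at most $\varepsilon$, the logarithms of the relaxation time and of the worst-case mixing time both equal one plus the expected treewidth, up to factors polynomial in $\log n$ and $1/\varepsilon$. The exceptional set cannot be omitted, but the upper bound needs none if the expectation is replaced by an upper quantile. With the same accuracy and exceptions, weakening the couplings cannot slow the sampler down. The relaxation time estimate extends to the Metropolis algorithm, without laziness, if some coupling is at least $T/n^2$.

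*Key words and phrases.* Gibbs sampler, Metropolis algorithm, Ising model, random-cluster model, treewidth, rate of convergence.

## 1. Introduction

Holley and Stroock (1988) and Ingrassia (1994) related the convergence of Monte Carlo methods to the geometry of the energy. By Ingrassia's bounds, the Metropolis algorithm and the Gibbs sampler both have a spectral gap of order $e^{-m/T}$ as $T\to0$, where $m$ is the critical height of the energy. The constants in these bounds are exponential in the number of sites. The bounds therefore do not determine the rate for a large system at a fixed temperature, and in that regime $m$ can be the wrong quantity altogether. Sharper asymptotics, such as those of Bovier and Manzo (2002) and Kim and Seo (2021), also require $T\to0$.

For an Ising ferromagnet in zero field, $m$ is twice the weighted cutwidth of the interaction graph [see Montanari and Saberi (2009)]. The width of that graph gives upper bounds on the relaxation time at all temperatures [Berger, Kenyon, Mossel and Peres (2005); for treewidth and other models, Eppstein and Frishberg (2023)]. Such bounds do not see the phase transition. Bounds based on decay of correlations or on the susceptibility [Mossel and Sly (2013), Bauerschmidt and Dagallier (2024)] do see it, but they lose their force in ordered systems that relax quickly, such as trees. Slow convergence has been proved for particular geometries, notably lattices and expanders [see Martinelli (1999), Dembo and Montanari (2010)]. We know of no earlier geometric quantity that bounds the rate on both sides for all graphs at fixed temperature.

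We show that the width of the *random-cluster subgraph* is such a quantity. Consider any zero-field ferromagnet on $n\ge3$ vertices, in units such that the couplings at each vertex sum to at most 1. Let $\bar w$ be one plus the expected treewidth of its Fortuin–Kasteleyn subgraph, and let $0<\varepsilon<1$. We prove, with absolute constants $c$ and $C$, that

$$
\frac{c\,\varepsilon^{12}}{(\log n)^{24}}\;\bar w\;\le\;\log t_{\rm rel}\;\le\;2\log t_{\rm mix}\;\le\;\frac{C(\log n)^4}{\varepsilon}\;\bar w \tag{1}
$$

for every $T\ge1/\log n$ outside a set of $dT/T$-measure at most $\varepsilon$.

Thus the powers of $n$ in the exponent of the mixing time are determined on every graph. Wide clusters are the only cause of stretched exponential slowness, and at nearly all temperatures they do cause it. Unlike the mixing time, $\bar w$ is evidently monotone in the couplings and can be estimated in polynomial time. The estimate is not fine enough to separate polynomial from quasipolynomial mixing, and we have not optimized its exponents.

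For the upper bound we turn over one cluster at a time along paths that cut few of its edges, and we use censoring to treat the worst initial state. The lower bound is the main difficulty. A test function must single out one wide cluster, but wide clusters may be numerous, sparse and randomly located. We show that, after slight cooling, some wide cluster occupies a substantial fraction of a deterministic set of vertices, and that this set can be chosen so that the cluster is unique.

Section 2 fixes the notation and recalls the results that we use, and Section 3 contains four lemmas. The upper bound is proved in Section 4. The lower bound and (1) are proved in Section 5. Section 6 treats the Metropolis algorithm, draws two consequences and shows that an exceptional set is necessary.

## 2. Random clusters and treewidth

Let $G=(V,E)$ be a graph with $|V|=n\ge3$ and with couplings $J_e>0$ such that

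$$
\sum_{e\ni v}J_e\le1\qquad\text{for all }v\in V. \tag{2}
$$

This is only a choice of the unit of temperature; no bound on the degrees is assumed. Put $\beta=1/T$ and

$$
\pi(\sigma)\propto e^{-\beta H(\sigma)},\qquad H(\sigma)=-\sum_{xy\in E}J_{xy}\sigma_x\sigma_y,\qquad \sigma\in\{-1,1\}^V.
$$

These hypotheses hold throughout. The letters $c$ and $C$ denote positive absolute constants when they appear as factors in a bound.

The Gibbs sampler $P$ chooses a vertex uniformly and resamples its spin from the conditional law. Since $P$ is an average of orthogonal projections, its spectrum lies in $[0,1]$. We write $\mathcal E(f)=\langle f,(I-P)f\rangle_\pi$ and $t_{\rm rel}=1/(1-\lambda_2)$. The mixing time $t_{\rm mix}$ is the least number of steps after which the total variation distance from $\pi$ is at most $1/4$ for every initial state.

The function $\sum_v\sigma_v$ has variance at least $n$ and $\mathcal E\le1$, so $t_{\rm rel}\ge n$. Together with the inequality $t_{\rm mix}\ge(t_{\rm rel}-1)\log2$ [Levin and Peres (2017), Theorem 12.5], this gives

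$$
\log n\le\log t_{\rm rel}\le2\log t_{\rm mix}. \tag{3}
$$

We call $s=\log\beta$ the *level*. The *logarithmic measure* of a set of temperatures is the Lebesgue measure of the corresponding set of levels. Put $z_e=e^{2\beta J_e}-1$ and $z(F)=\prod_{e\in F}z_e$. For $A\subset V$, the random-cluster measure on the edge sets $\omega$ of the induced graph $G[A]$ is

$$
\phi_{A,s}(\omega)\propto z(\omega)\,2^{k(\omega)},
$$

where $k(\omega)$ is the number of components, or *clusters*, of the graph $(A,\omega)$. The edges of $\omega$ are *open*, and $C_y$ is the vertex set of the cluster of $y$. We abbreviate $\phi_{V,s}$ to $\phi_s$ and use the same symbols for expectations. The following facts are in Grimmett (2006), Chapters 1–3.

**PROPOSITION 2.1.**

(a) *Give weight $z(\omega)$ to each pair $(\sigma,\omega)$ such that $\sigma$ is constant on the clusters of $\omega$. The normalized marginals are $\pi$ and $\phi_s$. Given $\omega$, the clusters have independent uniform spins. Given $\sigma$, the edges whose ends agree are open independently, with probabilities $1-e^{-2\beta J_e}$.*

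(b) *Increasing events are positively correlated under $\phi_{A,s}$. This measure increases stochastically with $A$ and with the parameters $z_e$. Its conditional law, given the states of some edges, increases with those states and with the $z_e$.*

(c) *Let $X\subset A$ be deterministic and let $O$ be the union of the clusters meeting $X$. Given $O$ and the open edges in it, the configuration on $A\setminus O$ has law $\phi_{A\setminus O,s}$.*

(d) (Holley's criterion.) *Let $\mu$ and $\mu'$ be strictly positive laws on edge sets. Suppose that $\mu(\omega\cup e)/\mu(\omega)\le\mu'(\omega'\cup e)/\mu'(\omega')$ whenever $\omega\subset\omega'$ and $e\notin\omega'$. Then $\mu'$ stochastically dominates $\mu$.*

We also need the censoring inequality of Peres and Winkler (2013).

**PROPOSITION 2.2.** *Start from the all-plus state and apply Gibbs updates at a given sequence of vertices. If some of the updates are omitted, the law of the final state increases stochastically.*

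A *bramble* in a graph is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. All its members lie in one component. Its *order* is the least size of a vertex set that meets every member. The *width* $w$ of the graph is the largest order of a bramble.

**PROPOSITION 2.3** [Seymour and Thomas (1993), Robertson and Seymour (1986)]. *The width of a nonempty graph is its treewidth plus one. A graph of width at most $k$ has a set of at most $k$ vertices whose removal leaves no component with more than half of the vertices.*

Our bounds involve the mean and an upper quantile of the width of $(V,\omega)$:

$$
\bar w=\phi_s(w),\qquad W=\min\{k\in\mathbb N:\ \phi_s(w>k)\le n^{-15}\}. \tag{4}
$$

Both lie in $[1,n]$ and increase with each product $\beta J_e$. Moreover $\bar w\le2W$.

## 3. Preliminary results: Comparison of levels and isolation of clusters

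Since $z_e$ is a convex function of $\beta$ that vanishes at 0, raising the level by $\eta$ multiplies each $z_e$ by at least $e^\eta$. The first lemma is a form of the Hamming distance inequality of Grimmett and Piza (1997).

**LEMMA 3.1.** *Suppose that $0\le Y(\omega\cup e)-Y(\omega)\le1$ for all $\omega$ and $e$. Then, for all real $a$ and all $r,\eta\ge0$,*

$$
\phi_{A,s}(Y\ge a+r)\;\phi_{A,s+\eta}(Y\le a)\le e^{-\eta r}.
$$

PROOF. By Holley's criterion, $\phi_{A,s+\eta}$ dominates the law proportional to $e^{\eta Y}\phi_{A,s}$. Hence $\phi_{A,s+\eta}(Y\le a)\le e^{\eta a}/\phi_{A,s}(e^{\eta Y})$. The denominator is at least $e^{\eta(a+r)}\phi_{A,s}(Y\ge a+r)$. □

**LEMMA 3.2.** *Let $S\subset A$ and let $\mathcal A$ be an event. The $\phi_{A,s}$-probability that $\omega$ can be brought into $\mathcal A$ by closing some edges incident to $S$ is at most $e^{2\beta|S|}\phi_{A,s}(\mathcal A)$.*

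PROOF. For $F$ disjoint from $\omega'$ we have $\phi_{A,s}(\omega'\cup F)\le z(F)\phi_{A,s}(\omega')$. By (2), the sum of $z(F)$ over the sets $F$ of edges incident to $S$ is at most $e^{2\beta|S|}$. □

We shall sum this bound over $S$, using that for a positive integer $r$

$$
\sum_{|S|\le r}e^{2\beta|S|}\le(1+ne^{2\beta})^r,\quad\text{which is at most }n^{4r}\text{ if }\beta\le\log n. \tag{5}
$$

The next lemma is a sharpness statement in the spirit of Duminil-Copin, Raoufi and Tassion (2019). Its proof adapts to random clusters the stochastic comparison that Vanneuville (2025) used for independent percolation.

**LEMMA 3.3.** *Let $h>0$ and $0<\delta\le1/2$. Suppose that $\phi_{A,s}(1-e^{-h|C_y|})\le\delta$ for all $y\in A$. Then, for all $o\in A$ and $x\ge0$,*

$$
\phi_{A,s-2\delta}(h|C_o|\ge x)\le2e^{-x}.
$$

PROOF. Let $\nu$ be proportional to $e^{-h|C_o|}\phi_{A,s}$, so that $\nu(h|C_o|\ge x)\le e^{-x}/(1-\delta)$. It suffices to show that $\nu$ dominates $\phi'=\phi_{A,s-2\delta}$, whose parameters satisfy $z'_e\le(1-\delta)z_e$.

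A *history* $\mathfrak h$ assigns states to some edges, each of which is incident to the set $O$ of vertices joined to $o$ by assigned open edges. We show that $\nu(\cdot\mid\mathfrak h)$ dominates $\phi'(\cdot\mid\mathfrak h)$, by induction on the number of unassigned edges. If all edges incident to $O$ are assigned, then $\nu(\cdot\mid\mathfrak h)=\phi_{A,s}(\cdot\mid\mathfrak h)$ and Proposition 2.1(b) applies.

Otherwise let $e=vy$ be unassigned, with $v\in O$. Let $\mathfrak h_0$ and $\mathfrak h_1$ extend $\mathfrak h$ by declaring $e$ closed and open, respectively. For $\omega$ consistent with $\mathfrak h_0$,

$$
\frac{\nu(\omega\cup e)}{\nu(\omega)}=\begin{cases}z_e,&y\in C_o,\\ \tfrac12z_e\,e^{-h|C_y|},&y\notin C_o.\end{cases}
$$

Under $\nu(\cdot\mid\mathfrak h_0)$, given $C_o$, the configuration outside $C_o$ has law $\phi_{A\setminus C_o,s}$. In the second case the conditional mean of $e^{-h|C_y|}$ is therefore at least $1-\delta$. Using the induction hypothesis for $\mathfrak h_0$, we obtain

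$$
\frac{\nu(\mathfrak h_1)}{\nu(\mathfrak h_0)}\ge(1-\delta)z_e\,\frac{1+\nu(y\in C_o\mid\mathfrak h_0)}2\ge z'_e\,\frac{1+\phi'(y\in C_o\mid\mathfrak h_0)}2=\frac{\phi'(\mathfrak h_1)}{\phi'(\mathfrak h_0)}.
$$

Thus, given $\mathfrak h$, the edge $e$ is at least as likely to be open under $\nu$ as under $\phi'$. The claim for $\mathfrak h$ follows from the claims for $\mathfrak h_0$ and $\mathfrak h_1$, because $\phi'(\cdot\mid\mathfrak h_1)$ dominates $\phi'(\cdot\mid\mathfrak h_0)$. □

Finally we introduce a version of the width that records location. For $U\subset V$ and $y\ge0$, let $b(U,y)$ be the largest order of a bramble of $\omega$ each of whose members contains more than $y$ vertices of $U$. The empty bramble has order 0. Thus $w=b(V,0)$ and $b(\varnothing,0)=0$.

If the members containing a given vertex $v$ are discarded, the order drops by at most 1, and the remaining bramble uses no edge at $v$. Hence Lemma 3.1 applies to $Y=b(U,y)$.

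**LEMMA 3.4.** *Suppose that $b(U,0)\ge a>r\ge b(U',y)$. Then there are a set $S$ of at most $r$ vertices and a component $D$ of $\omega-S$ such that $|D\cap U'|\le y$, while the restriction of $\omega$ to $D$ has $b(U,0)\ge a-r$.*

PROOF. Take a bramble that realizes $b(U,0)$, and add to it all connected supersets of its members. The members with more than $y$ vertices of $U'$ form a bramble, so they are all met by a set $S$ of size at most $r$. The members that avoid $S$ form a bramble of order at least $a-r>0$, and they lie in one component $D$ of $\omega-S$. Now $D$ is itself a member and avoids $S$. Therefore $|D\cap U'|\le y$. □

## 4. Results relating to rapid convergence

Fix $\beta>0$. For $A\subset V$, let $\pi_A$ be $\pi$ conditioned on $\sigma=+1$ outside $A$. Let $P_A$ be the Gibbs sampler with the updates outside $A$ omitted. It is reversible for $\pi_A$, with spectrum in $[0,1]$ and Dirichlet form $\mathcal E_A$.

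If $A\ne V$, identify $V\setminus A$ to a single vertex $\partial$ and discard loops. We obtain a multigraph with at most $n$ vertices and $M\le\binom n2$ edges. In Sections 4.1 and 4.2, $(\sigma,\omega)$ has the joint law of Proposition 2.1(a) on this multigraph, with the spin of $\partial$ fixed to be $+1$. Then $\sigma$ has law $\pi_A$. The clusters that do not contain $\partial$ are called *free*.

### 4.1. Turning over whole clusters

The next inequality says that the Swendsen–Wang algorithm has polynomial relaxation time. It is due to Guo and Jerrum (2018), who built on Jerrum and Sinclair (1993) and Ullrich (2014); see also Feng, Guo and Wang (2023). We include a proof because we need a constant that does not depend on the couplings.

**PROPOSITION 4.1.** *For every function $f$ of $\sigma$, $\ \operatorname{Var}f\le n^6\,\mathbb E\operatorname{Var}(f\mid\omega)$.*

PROOF. Put $\Phi(\omega)=\mathbb E(f\mid\omega)$ and $\Psi(\omega)=\operatorname{Var}(f\mid\omega)$. For $e=uv$, the difference $\Phi(\omega\cup e)-\Phi(\omega)$ equals $\operatorname{Cov}(f,\sigma_u\sigma_v\mid\omega)$. Hence

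$$
(\Phi(\omega\cup e)-\Phi(\omega))^2\le\Psi(\omega). \tag{6}
$$

Let $\zeta$ contain each edge independently with probability $x_e=\tanh\beta J_e$. For an edge set $\gamma$, put $\bar\Phi(\gamma)=\mathbb E\Phi(\gamma\cup\zeta)$, define $\bar\Psi$ in the same way, and let $x(\gamma)=\prod_{e\in\gamma}x_e$. Let $\operatorname{odd}\gamma$ be the set of vertices of odd degree in $\gamma$, and put $Z=\sum_{\operatorname{odd}\gamma=\varnothing}x(\gamma)$.

For any vertex set $X$, the number of $\gamma\subset\omega$ with $\operatorname{odd}\gamma=X$ is either 0 or the number of even subgraphs of $\omega$. The latter is proportional to $2^{|\omega|+k(\omega)}$. Since $2x_e/(1-x_e)=z_e$, we get

$$
\frac1Z\sum_{\operatorname{odd}\gamma=X}x(\gamma)\,\mathbb P(\gamma\cup\zeta=\omega_0)\le\mathbb P(\omega=\omega_0)\quad\text{for all }\omega_0, \tag{7}
$$

with equality if $X=\varnothing$. We may thus take $\omega=\xi\cup\zeta$, where $\xi$ is an independent even subgraph with law $x(\xi)/Z$. The Efron–Stein inequality and (6) give $\mathbb E\operatorname{Var}(\Phi\mid\xi)\le M\,\mathbb E\Psi$.

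It remains to bound $\operatorname{Var}\bar\Phi(\xi)$. For every even subgraph, fix an ordering of its edges that runs through a decomposition into cycles, one cycle after another. Given even subgraphs $\xi$ and $\xi'$, switch the edges of $\xi\triangle\xi'$ in this order. We obtain a path $\xi=\gamma_0,\gamma_1,\dots,\gamma_l=\xi'$ with $l\le M$ and $|\operatorname{odd}\gamma_i|\le2$. By (6),

$$
(\bar\Phi(\xi)-\bar\Phi(\xi'))^2\le2M\sum_{i=0}^l\bar\Psi(\gamma_i).
$$

The set $\gamma_i'=\gamma_i\triangle\xi\triangle\xi'$ has the same odd vertices as $\gamma_i$, and $x(\gamma_i)x(\gamma'_i)=x(\xi)x(\xi')$. The triple $(i,\gamma_i,\gamma_i')$ determines $(\xi,\xi')$. We sum over the triples and apply (7) to both $\gamma_i$ and $\gamma_i'$. This gives $\operatorname{Var}\bar\Phi(\xi)\le M(M+1)n^2\,\mathbb E\Psi$. Altogether,

$$
\operatorname{Var}f\le\bigl(1+M+M(M+1)n^2\bigr)\,\mathbb E\Psi\le n^6\,\mathbb E\Psi.\qquad\square
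$$

### 4.2. A choice of paths

Put $k=W(1+\lfloor\log_2n\rfloor)$ and $Q=(1+ne^{2\beta})^{k+3}$.

**PROPOSITION 4.2.** *If $0\le f\le2$, then $\mathbb E\operatorname{Var}(f\mid\omega)\le Q\,\mathcal E_A(f)+n^{-15}$.*

PROOF. Call $\omega$ *thin* if all its free clusters have width at most $W$. Given the cluster of $\partial$, the rest of $\omega$ has the random-cluster law on an induced subgraph of $G$, so it is dominated by $\phi_s$. Hence $\omega$ fails to be thin with probability at most $n^{-15}$. Since $\operatorname{Var}(f\mid\omega)\le1$, these configurations contribute at most $n^{-15}$.

Let $D$ be a free cluster of a thin $\omega$. We order its vertices by a fixed recursive rule. First come the vertices of a separator given by Proposition 2.3, and then the remaining components, one after another, each ordered in the same way. Every open edge meets the separator of the smallest piece of the recursion that contains both its ends. The pieces that are split by a given initial segment form a chain of length at most $1+\lfloor\log_2n\rfloor$. So the open edges leaving any initial segment are all incident to a set of at most $k$ vertices.

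Write $\sigma^D$ for $\sigma$ with the spins of $D$ reversed. By the Efron–Stein inequality,

$$
\operatorname{Var}(f\mid\omega)\le\frac14\sum_{D\text{ free}}\mathbb E\bigl[(f(\sigma)-f(\sigma^D))^2\bigm|\omega\bigr].
$$

Join $\sigma$ to $\sigma^D$ by reversing the spins in the chosen order. This path has at most $n$ steps.

Consider one step, from $\tau$ to $\tau^v$, and let $F$ be the set of open edges that leave the segment reversed before $v$. The pair $(\tau,\omega\setminus F)$ is compatible, and

$$
\mathbb P(\sigma,\omega)=z(F)\,\mathbb P(\tau,\omega\setminus F).
$$

The data $(\tau,\omega\setminus F,F,v)$ determine $(\sigma,\omega,D)$. Indeed, $D$ is the cluster of $v$ in $\omega$, and $\sigma$ equals $\tau_v$ on $D$ and $\tau$ elsewhere. By (2) and (5), the sum of $z(F)$ over all possible $F$ is at most $(1+ne^{2\beta})^k$. By the Cauchy–Schwarz inequality, the thin configurations therefore contribute at most

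$$
\frac n4(1+ne^{2\beta})^k\sum_\tau\pi_A(\tau)\sum_{v\in A}(f(\tau)-f(\tau^v))^2.
$$

Since $P_A(\tau,\tau^v)\ge1/[n(1+e^{2\beta})]$, this is at most $Q\,\mathcal E_A(f)$. □

### 4.3. Bounds on the mixing time

The two propositions give a Poincaré inequality with a small defect, which controls only initial laws of bounded density. We therefore release the vertices one at a time. El Alaoui, Eldan, Gheissari and Piana (2023) used a similar sequence of warm starts to construct a sampling algorithm. Here censoring transfers the conclusion to the unmodified chain.

**THEOREM 4.1.** *For every zero-field ferromagnet satisfying (2) and every $\beta>0$,*

$$
\log t_{\rm mix}\le C\,W\,(\beta+\log n)\log n. \tag{8}
$$

PROOF. Let $v\in A$. Since $\pi_A(\sigma_v=1)\ge1/2$, the density $f_0$ of $\pi_{A\setminus v}$ with respect to $\pi_A$ takes values in $[0,2]$. So does $f_j=P_A^jf_0$.

Let $N=\lceil32n^{10}Q\rceil$. We have $\mathcal E_A(f_j)\le\operatorname{Var}f_j-\operatorname{Var}f_{j+1}$ and $\operatorname{Var}f_0\le1$. Hence $\mathcal E_A(f_j)\le1/N$ for some $j<N$. By Propositions 4.1 and 4.2,

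$$
\operatorname{Var}f_N\le\operatorname{Var}f_j\le n^6\Bigl(\frac QN+n^{-15}\Bigr)\le\frac1{16n^4}.
$$

So $\pi_{A\setminus v}P_A^N$ is within $1/(8n^2)$ of $\pi_A$ in total variation.

Enumerate $V$, and let $A_i$ consist of the first $i$ vertices. Start from the all-plus state, and run $P_{A_1},\dots,P_{A_n}$ in turn for $N$ steps each. The final law is within $1/(8n)$ of $\pi$, so each spin has mean at most $1/(4n)$. By Proposition 2.2, averaged over the sequence of chosen vertices, the same bound holds after $nN$ steps of $P$ from the all-plus state.

Couple the chains from all initial states monotonically. By spin symmetry, the probability that the all-plus and all-minus chains disagree at $v$ equals the mean of $\sigma_v$ in the all-plus chain. Hence all the chains agree at time $nN$ with probability at least $3/4$. Thus $t_{\rm mix}\le nN$, which gives (8). □

## 5. Results relating to slow convergence

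We argue in the contrapositive direction: rapid convergence on a sizeable set of levels forces a small width at all lower levels.

### 5.1. Clusters that are dense in a prescribed set

For integers $j\ge1$ and $r\ge0$, let $\mathcal H(j,r,s)$ be the statement

$$
\phi_s\bigl(b(U,|U|/j)\le r\bigr)\ge\tfrac12\qquad\text{for every }U\subset V.
$$

It remains true when $s$ is lowered, and $\mathcal H(1,0,s)$ always holds. Each level at which the sampler is fast improves $j$ by one.

**PROPOSITION 5.1.** *Suppose that $t_{\rm rel}\le e^K$ at level $s$. Let $\eta>0$ and $d=\lceil(K+\log(4n^3))/\eta\rceil$. Then $\mathcal H(j,r,s+\eta)$ implies $\mathcal H(j+1,r+2d,s-\eta)$.*

PROOF. Fix $U$, and put $y=|U|/(j+1)$ and $k=r+d$. Call a cluster *heavy* if the restriction of $\omega$ to it has $b(U,y)\ge k$. A heavy cluster contains more than $y$ vertices of $U$.

*Step 1: Two heavy clusters are unlikely.* We delete one large cluster and compare the remainder with a fresh sample, a device used by Easo and Hutchcroft (2024). Fix $o$, and condition on $C_o$, assumed heavy. The set $U'=U\setminus C_o$ satisfies $|U'|/j<y$. A second heavy cluster therefore forces $b(U',|U'|/j)\ge k$ outside $C_o$. By Proposition 2.1(b), (c), the hypothesis and Lemma 3.1, this has conditional probability at most $2e^{-\eta d}$. Summing over $o$, we get

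$$
\phi_s(\text{at least two heavy clusters})\le2ne^{-\eta d}\le\frac{e^{-K}}{2n^2}. \tag{9}
$$

*Step 2: A test function.* Let $\Gamma$ be the event that there is exactly one heavy cluster and that $b(U,y)\ge k+1$. Put $p=\phi_s(\Gamma^c)$. Let $g(\sigma,\omega)$ be the spin of the heavy cluster on $\Gamma$, and 0 otherwise. Set $f=\mathbb E(g\mid\sigma)$.

Suppose that two compatible pairs both lie in $\Gamma$, and differ only in the spin of a vertex $v$ and in edges at $v$. Take a bramble realizing $b(U,y)$ in the first pair, and discard the members containing $v$. What remains has order at least $k\ge1$ and is a bramble in both configurations. It lies in both heavy clusters and avoids $v$. Hence $g$ has the same value at the two pairs. If instead one of two pairs is outside $\Gamma$, the values of $g$ differ by at most 1.

Given $\sigma$, the edges are independent. Resampling them one at a time, the Efron–Stein inequality gives $\mathbb E\operatorname{Var}(g\mid\sigma)\le|E|p$. Since $\mathbb Eg=0$ and $\mathbb Eg^2=1-p$,

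$$
\operatorname{Var}f\ge1-(1+|E|)p.
$$

Next let $(\sigma,\sigma')$ be one step of the stationary Gibbs sampler. Generate $\omega$ and $\omega'$ from $\sigma$ and $\sigma'$ as in Proposition 2.1(a), using the same coins. Both pairs have the joint law, and they differ only at one vertex and its edges. By Jensen's inequality,

$$
\mathcal E(f)\le\tfrac12\,\mathbb E\bigl(g(\sigma,\omega)-g(\sigma',\omega')\bigr)^2\le p.
$$

Consequently $1-(1+|E|)p\le e^Kp$, and so $p\ge e^{-K}/n^2$.

*Step 3.* Outside $\Gamma$, either there are two heavy clusters or $b(U,y)\le k$. By (9), $\phi_s(b(U,y)\le k)\ge e^{-K}/(2n^2)$. Lemma 3.1 now gives

$$
\phi_{s-\eta}\bigl(b(U,y)\ge k+d\bigr)\le2n^2e^{K-\eta d}\le\tfrac12.\qquad\square
$$

### 5.2. Locating a wide cluster

Proposition 5.1 limits only those brambles whose members are dense in a prescribed set. We now treat brambles whose members merely meet a set $B$, provided that each vertex of $B$ has a fair chance of lying in a cluster of nearly the largest size. The idea is to explore clusters from random seeds that miss the wide cluster. This removes a fixed fraction of $B$ and leaves the bramble almost intact.

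**PROPOSITION 5.2.** *Let $L$ and $R$ be integers with $100\log n\le L\le n$ and $R\ge1$, and put $\delta=1/L$. Let $B\subset A\subset V$, $h>0$ and $s+\delta\le\log\log n$. Assume that*

(i) *$\phi_{A,s}(1-e^{-h|C_y|})\ge\delta$ for all $y\in B$;*

(ii) *$\phi_{A,s+\delta}(h|C_y|>14\log n\text{ for some }y)\le n^{-5}$;*

(iii) *$\phi_{A,s+\delta}\bigl(b(U,\delta|U|/4)>R\bigr)\le n^{-5}$ for all $U\subset A$.*

*Then $\phi_{A,s-\delta}\bigl(b(B,0)>3RL^6\bigr)\le1/4$.*

PROOF. The main step is the following claim.

CLAIM. *Let $u\in[s,s+\delta]$, $U\subset B$ and $a>R$. Suppose that $\phi_{A,u}(b(U,0)\ge a)\ge1/2$. Then there is a set $U'\subset U$ with $|U'|\le(1-\delta/8)|U|$ and*

$$
\phi_{A,u+\delta^3}\bigl(b(U',0)\ge a-RL^4\bigr)\ge\tfrac12 .
$$

PROOF OF THE CLAIM. We work under $\phi_{A,u}$. The increasing variable

$$
Y=\sum_{y\in U}\bigl(1-e^{-h|C_y|}\bigr)
$$

lies in $[0,|U|]$ and has mean at least $\delta|U|$, by (i). Hence $Y\ge\delta|U|/2$ with probability at least $\delta/2$. By positive correlation, (ii) and (iii), the four conditions

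$$
b(U,0)\ge a,\qquad Y\ge\frac{\delta|U|}2,\qquad b\Bigl(U,\frac{\delta|U|}4\Bigr)\le R,\qquad\max_yh|C_y|\le14\log n
$$

hold together with probability at least $\delta/4-2n^{-5}\ge\delta/8$.

Fix such an $\omega$. Lemma 3.4 provides a set $S$ with $|S|\le R$ and a component $D$ of $\omega-S$ such that $|D\cap U|\le\delta|U|/4$ and $b(U,0)\ge a-R$ inside $D$. Let $\omega'$ be obtained by closing the edges between $D$ and $S$. Then $D$ is a cluster of $\omega'$. Every other vertex of the $\omega$-cluster containing $D$ is joined to $S$ in $\omega'$.

Let $Z$ be an independent random set that contains each vertex of $A$ independently with probability $1-e^{-h}$. Let $O$ be the union of the $\omega'$-clusters that meet $S\cup Z$. With probability $e^{-h|D|}\ge n^{-14}$, the set $Z$ misses $D$, and then $O$ misses $D$. Given this event, each $y\notin D$ belongs to $O$ with probability at least $1-e^{-h|C_y(\omega)|}$. The conditional mean of $|O\cap U|$ is thus at least

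$$
Y-|D\cap U|\ge\delta|U|/4 .
$$

So $|O\cap U|\ge\delta|U|/8$ with conditional probability at least $\delta/8$.

For a deterministic $X\subset A$, let $\mathcal A_X$ be the following event: the union $O$ of the clusters meeting $X$ satisfies $|O\cap U|\ge\delta|U|/8$, and the configuration outside $O$ has $b(U\setminus O,0)\ge a-R$. We have shown that $\omega'\in\mathcal A_{S\cup Z}$ with probability at least $(\delta/8)^2n^{-14}\ge n^{-17}$. By Lemma 3.2 and (5),

$$
n^{-17}\le\mathbb E_Z\sum_{|S|\le R}n^{2|S|}\,\phi_{A,u}(\mathcal A_{S\cup Z})\le n^{4R}\max_X\phi_{A,u}(\mathcal A_X).
$$

Take a maximizing $X$ and condition on $O$. By Proposition 2.1(c), there is a deterministic set $O$ such that $U'=U\setminus O$ has the required size and

$$
\phi_{A,u}\bigl(b(U',0)\ge a-R\bigr)\ge\phi_{A\setminus O,u}\bigl(b(U',0)\ge a-R\bigr)\ge n^{-21R}.
$$

Apply Lemma 3.1 with $\eta=\delta^3$ and $r=22RL^3\log n$. Since $R+r\le RL^4$, the claim follows.

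Now suppose that $\phi_{A,s}(b(B,0)\ge2RL^6)\ge1/2$. Apply the claim $L^2$ times, starting from $U=B$. The level stays in $[s,s+\delta]$, and the threshold stays at least $RL^6>R$. The final set has size at most $ne^{-L/8}<1$. This contradicts $b(\varnothing,0)=0$. Hence $\phi_{A,s}(b(B,0)\le2RL^6)\ge1/2$, and Lemma 3.1 with $\eta=\delta$ and $r=RL^6$ completes the proof. □

NOTE 5.1. The explored vertices are removed from the test set $U$, but they are returned to the graph after each application of the claim. This is why hypothesis (i) can be used again at every step.

### 5.3. Bounds on the width

**THEOREM 5.1.** *Consider a zero-field ferromagnet satisfying (2). Let $\beta>0$ and $0<\varepsilon<1$. Suppose that $t_{\rm rel}\le e^K$ on a set of inverse temperatures in $[\beta,\log n]$ of logarithmic measure at least $\varepsilon$. Then, at inverse temperature $\beta$,*

$$
W\le C\,K\,(\varepsilon^{-1}\log n)^{12}. \tag{10}
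$$

PROOF. Put $s=\log\beta$, $L=\lceil100\varepsilon^{-1}\log n\rceil$ and $\delta=1/L$. By (3), $K\ge\log n$. Since $W\le n$, we may assume that $L\le n$. Note that $s+\varepsilon\le\log\log n$.

*Step 1: Dense brambles.* The levels above $s+\varepsilon/2$ at which $t_{\rm rel}\le e^K$ have measure at least $\varepsilon/2$. A maximal $2\delta^2$-separated subset of them has at least $\varepsilon L^2/8\ge4L$ points. Apply Proposition 5.1 at $4L-1$ of these points, in decreasing order, with $\eta=\delta^2$. Here $d\le6KL^2$, so we obtain

$$
\mathcal H\bigl(4L,\ \lfloor48KL^3\rfloor,\ s+\varepsilon/2-\delta^2\bigr).
$$

Put $R=\lceil50KL^3\rceil$. Lemma 3.1 with $\eta=\delta$, together with Proposition 2.1(b), yields

$$
\phi_{A,u}\bigl(b(U,\delta|U|/4)>R\bigr)\le n^{-5}\qquad\text{for all }U\subset A\subset V,\ u\le s+\varepsilon/4. \tag{11}
$$

*Step 2: Scales of volume.* Let $I=\lceil\log_2n\rceil$. For $0\le i\le I$ put

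$$
h_i=2^i/n,\qquad s_i=s+\varepsilon/4-3i\delta,\qquad u_i=s+(i+1)\delta.
$$

The choice of $L$ ensures that $u_I\le s_I-2\delta$. Starting from $V_0=V$, define

$$
B_i=\bigl\{y\in V_{i-1}:\ \phi_{V_{i-1},s_i}(1-e^{-h_i|C_y|})>\delta\bigr\},\qquad V_i=V_{i-1}\setminus B_i.
$$

For $i\ge1$, Proposition 2.1(b) shows that $V_i$ satisfies the hypothesis of Lemma 3.3 at level $s_i$ with $h=h_i$. Therefore

$$
\phi_{V_i,\,s_i-2\delta}\bigl(h_i|C_y|>7\log n\text{ for some }y\bigr)\le n^{-5}. \tag{12}
$$

For $i=0$ this holds trivially.

Since $h_i=2h_{i-1}$ and $s_{i-1}-2\delta=s_i+\delta$, Proposition 5.2 applies to $B_i\subset V_{i-1}$ at level $s_i$ with $h=h_i$. Its three hypotheses are given by the definition of $B_i$, by (12) and by (11). With $R'=3RL^6$, and because $u_{i-1}\le s_i-\delta$, we get

$$
\phi_{V_{i-1},u_{i-1}}\bigl(b(B_i,0)>R'\bigr)\le\tfrac14. \tag{13}
$$

*Step 3: Removing the scales one at a time.* Let $a_i$ be the largest integer such that $\phi_{V_i,u_i}(w\ge a_i)\ge1/2$. We claim that

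$$
a_{i-1}\le a_i+R'L^2. \tag{14}
$$

We may assume that $a_{i-1}>R'$. By (13), the events $w\ge a_{i-1}$ and $b(B_i,0)\le R'$ hold together with $\phi_{V_{i-1},u_{i-1}}$-probability at least $1/4$. When they do, Lemma 3.4 shows that closing the edges at some $R'$ or fewer vertices produces a cluster that avoids $B_i$ and has width at least $a_{i-1}-R'$.

By Lemma 3.2 and (5), such a cluster is present in $\omega$ itself with probability at least $n^{-4R'}/4$. Condition on the clusters that meet $B_i$. Proposition 2.1(b), (c) then gives

$$
\phi_{V_i,u_{i-1}}(w\ge a_{i-1}-R')\ge n^{-4R'}/4.
$$

Now (14) follows from Lemma 3.1 with $\eta=\delta$ and $r=5R'L\log n$.

The width of a graph is at most the size of its largest component. Since $h_I\ge1$, (12) gives $a_I\le7\log n$. Summing (14), we find $a_0\le7\log n+R'L^3$. Finally $\phi_{s+\delta}(w\le a_0)\ge1/2$, so Lemma 3.1 gives

$$
W\le a_0+16L\log n\le CKL^{12}.\qquad\square
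$$

### 5.4. Bounds on the rate of convergence

We can now prove the main result.

**THEOREM 5.2.** *Consider a zero-field ferromagnet on $n\ge3$ vertices satisfying (2), and let $0<\varepsilon<1$. There is a set $\mathcal B$ of logarithmic measure at most $\varepsilon$, depending on the couplings, such that for every $\beta\in(0,\log n]\setminus\mathcal B$,*

$$
\log t_{\rm rel}\ge\frac{c\,\varepsilon^{12}}{(\log n)^{24}}\,W,\qquad\log t_{\rm mix}\le\frac{C(\log n)^4}{\varepsilon}\,\bar w. \tag{15}
$$

*In particular (1) holds.*

PROOF. Put $\varepsilon_1=\varepsilon/(6\log n)$, and write (10), with $\varepsilon_1$ in place of $\varepsilon$, as $W\le\Theta K$. For $0\le k\le\log_2n$ let

$$
\mathcal B_k=\{\beta\le\log n:\ W\ge2^k,\ \log t_{\rm rel}\le2^{k-1}/\Theta\}.
$$

If $\mathcal B_k$ had logarithmic measure greater than $\varepsilon_1$, Theorem 5.1 would apply at some point of $\mathcal B_k$ and give $W\le2^{k-1}$ there, which is impossible. So the union of the sets $\mathcal B_k$ has measure at most $\varepsilon/2$. Outside this union $\log t_{\rm rel}\ge W/(4\Theta)$, which is the first bound.

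Next let $\eta=\varepsilon/(4\log n)$. The function $\log\bar w(s)$ is increasing, with values in $[0,\log n]$, so

$$
\int\bigl(\log\bar w(s+\eta)-\log\bar w(s)\bigr)\,ds\le\eta\log n.
$$

Hence $\bar w(s+\eta)\le2\bar w(s)$ outside a set of levels of measure at most $\varepsilon/2$. At such a level, Markov's inequality and Lemma 3.1 give

$$
W(s)\le2\bar w(s+\eta)+16\eta^{-1}\log n\le4\bar w(s)+64\varepsilon^{-1}(\log n)^2.
$$

The second bound now follows from Theorem 4.1. To obtain (1), use (3) and $\bar w\le2W$. □

## 6. Discussion

### 6.1. The Metropolis algorithm and its smallest eigenvalue

Let $P_M$ choose a vertex uniformly and reverse its spin with probability $\min(1,e^{-\beta\Delta H})$. Its Dirichlet form satisfies $\mathcal E\le\mathcal E_M\le2\mathcal E$. As Ingrassia (1994) emphasized, the rate of convergence is $\rho(P_M)=\max(\lambda_2,|\lambda_{\min}|)$, so the bottom of the spectrum must also be controlled.

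**PROPOSITION 6.1.** *If $\beta\le\log n$ and $\beta J_e\ge n^{-2}$ for some edge $e$, then*

$$
\frac1{12n^5\,t_{\rm rel}}\le1-\rho(P_M)\le\frac2{t_{\rm rel}}.
$$

*Under these conditions $-\log(1-\rho(P_M))$ is within constant factors of $\log t_{\rm rel}$. For $\beta\notin\mathcal B$ it therefore lies between the outer terms of (1), with different absolute constants.*

PROOF. Only the bound on $\lambda_{\min}$ needs proof. Let $r(\sigma)=P_M(\sigma,\sigma)$ and $\bar r=\pi(r)$. For $f=g\prod_v\sigma_v$ we have

$$
\langle f,(I+P_M)f\rangle_\pi=\mathcal E_M(g)+2\pi(rg^2).
$$

Also $\bar r\,\pi(g)^2\le2\pi(rg^2)+2\operatorname{Var}g$. It follows that

$$
\bar r\,\pi(f^2)\le3\operatorname{Var}g+2\pi(rg^2)\le3t_{\rm rel}\,\langle f,(I+P_M)f\rangle_\pi,
$$

so $1+\lambda_{\min}\ge\bar r/(3t_{\rm rel})$.

Let $e=xy$. Whatever the other spins, at least one value of $\sigma_y$ makes the local field at $x$ at least $J_e$ in absolute value. This event thus has probability at least $1/(1+n^2)$. Given it, $\sigma_x$ agrees with the field with probability at least $1/2$, and a proposal at $x$ is then rejected with probability at least $1-e^{-2\beta J_e}\ge n^{-2}$. Hence $\bar r\ge1/(4n^5)$. □

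Some lower bound on the couplings is necessary, since $P_M$ is periodic at $\beta=0$.

### 6.2. Monotonicity and computation

Peres asked whether the relaxation time of a ferromagnet increases with its couplings; Nacu (2003) proved this for cycles [see also Levin and Peres (2017), Chapter 26]. We do not address exact monotonicity, but our bounds give an approximate form of it on every graph.

**COROLLARY 6.1.** *In the setting of Theorem 5.2, let $\beta\in(0,\log n]\setminus\mathcal B$. Let $t'_{\rm mix}$ be the mixing time of any zero-field ferromagnet on $V$ whose parameters satisfy $0\le\beta'J'_e\le\beta J_e$ for every pair $e$. Then*

$$
\log t'_{\rm mix}\le C\varepsilon^{-12}(\log n)^{26}\log t_{\rm rel}.
$$

PROOF. Regard the second model as having inverse temperature $\beta$ and couplings $\beta'J'_e/\beta$. Its quantile $W'$ is at most $W$, by Proposition 2.1(b). Combine (8) with (15). □

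Thus quasipolynomial mixing at a nonexceptional temperature, for fixed $\varepsilon$, is inherited by all higher temperatures and all subgraphs.

Ingrassia noted that the parameters in his bounds are hard to evaluate. The parameter $\bar w$ is accessible. The ferromagnetic Ising model, and hence $\omega$, can be sampled approximately in polynomial time [Randall and Wilson (1999)]. Treewidth can be approximated within a factor $O(\log n)$ in polynomial time [Bodlaender, Gilbert, Hafsteinsson and Kloks (1995)]. For $\beta\in(0,\log n]\setminus\mathcal B$, a randomized polynomial-time computation therefore gives $\log t_{\rm mix}$ within a factor polynomial in $\log n$ and $1/\varepsilon$, even when the chain itself is exponentially slow.

### 6.3. Examples and comparisons

EXAMPLE 6.1 (The limit $T\to0$). For a fixed graph, all edges are open with probability tending to 1, and $\bar w$ tends to one plus the treewidth of $G$. For connected graphs of bounded degree with couplings of order 1, this agrees with the critical height $m$ up to a factor $O(\log n)$. In this sense $\bar w$ continues the critical height to positive temperatures.

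EXAMPLE 6.2 (Independent percolation). By the proof of Proposition 4.1, $\omega$ contains an independent percolation with probabilities $\tanh\beta J_e$. By Proposition 2.1(a), it is contained in one with probabilities $1-e^{-2\beta J_e}$. Fix $\beta$ and a sequence of ferromagnets satisfying (2).

If the denser percolation has polylogarithmic treewidth with probability at least $1-n^{-15}$, Theorem 4.1 gives quasipolynomial mixing, however wide $G$ may be. If the sparser one has treewidth at least $n^\alpha$ with probability at least $1/2$, where $\alpha>0$, Theorem 5.1 gives $t_{\rm rel}\ge\exp(n^{\alpha-o(1)})$ on all of $[\beta,\log n]$ except a set of vanishing logarithmic measure.

EXAMPLE 6.3 (The exceptional set is necessary). Let $G$ be complete, with $J_e=1/n$ and $\beta=1$. Then $t_{\rm mix}$ has order $n^{3/2}$ [Levin, Luczak and Peres (2010)]. The magnetization has order $n^{3/4}$ with probability bounded away from zero [Ellis and Newman (1978)]. On this event, Proposition 2.1(a) shows that the open edges among the majority spins form an Erdős–Rényi graph with mean degree $1+\theta$, where $\theta>0$ has order $n^{-1/4}$. Its treewidth has order $\theta^3n$, that is, $n^{1/4}$ [Do, Erde and Kang (2024)]. So the lower bound in (1) fails at this critical point.
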